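# A Two-Sided Finite-Time Analysis of Distributed Q-Learning with Arbitrary Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all tabular schemes that start from zero and form each Q-table as an average of sampled Bellman backups of earlier tables, with nonnegative weights fixed in advance. The class includes gossip on directed or time-varying graphs, federated averaging, target networks and arbitrary step-size schedules. Let $H=1/(1-\gamma)\ge4$. For synchronous sampling and weights common to all state-action pairs, we determine the worst-case $\ell_\infty$ error of each such scheme up to logarithmic factors. The worst case is over decision processes of polynomial size, and the answer is an explicit functional of one random walk that runs backward through the tables. As a consequence, on every vertex-transitive network with independent samples and a common reward, the best online nonnegative scheme needs $\tilde\Theta(H)$ times as many rounds as the best unrestricted algorithm to reach a small error $\epsilon$. In the asynchronous i.i.d. model, we show that distributed Q-learning with lazy symmetric weights needs $\tilde O\big(\frac{H^4}{d_{\min}\epsilon^2}+\frac{H^2d_{\max}}{d_{\min}(1-\sigma_2(W))\epsilon}\big)$ samples for $\epsilon\le1$. When $d_{\min}\le 1/(3H)$, no online nonnegative scheme improves on the first term.

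## 1 Introduction

In distributed Q-learning (Kar et al., 2013), agents with private rewards learn the optimal Q-function of their average reward. Each agent averages its table with those of its neighbours and adds a local temporal-difference correction. Lim and Lee (2024) bounded the error of a constant step-size version by enclosing it between two comparison systems. They asked for a better dependence on the horizon $H$ and on the smallest sampling probability $d_{\min}$.

Their method rests on one structural property: every coefficient in the update is nonnegative. Many other algorithms share this property. They differ in the network, the order of averaging and updating, the step sizes and the delays, and they have been analyzed one at a time. This raises two questions. Can the error of such an algorithm be read off from its coefficients? And how much can be gained by choosing the coefficients well?

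We answer both, for tabular schemes with zero initialization, data-independent weights and $H\ge4$.

1. **An error formula for every scheme (Theorem 3.3).** Under synchronous sampling, with weights common to all state-action pairs, the worst-case error equals $H\,\mathbb E\min\{1,\Lambda\}$ up to logarithmic factors. Here $\Lambda$ is an explicit cost accumulated by a random walk on the tables. No symmetry, connectivity or step-size rule is assumed.
2. **Sharp rates on vertex-transitive networks (Corollaries 3.4 and 3.5).** We evaluate the formula for the synchronous form of Lim and Lee's recursion with lazy symmetric weights. For independent samples and a common reward, we also optimize it over all online schemes. The optimum is governed by the growth of balls in the graph, and it is slower than the best unrestricted algorithm by a factor $\tilde\Theta(H)$.
3. **The i.i.d. model (Theorems 4.1 and 4.2).** For lazy symmetric weights we reduce the leading term of Lim and Lee's bound to $H^4/(d_{\min}\epsilon^2)$. For $d_{\min}\le1/(3H)$, we show that no online nonnegative scheme does better.

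**Related Works:**

Li et al. (2024) proved that single-agent Q-learning has sample complexity of order $H^4/\epsilon^2$ per pair, while the minimax rate is $H^3/\epsilon^2$ (Azar et al., 2013). Their lower bounds concern constant or rescaled linear step sizes. Salgia and Chi (2024) used the same step sizes in a communication lower bound for federated Q-learning. Variance reduction, which uses negative weights, attains the minimax rate (Wainwright, 2019b; Salgia and Chi, 2024).

For particular nonnegative schemes, bounds of order $H^5$ were proved by Wang et al. (2022), Woo et al. (2023) and Maity et al. (2026). Wang et al. (2025) gave upper and lower bounds for federated Q-learning with heterogeneous transitions, which we do not treat. We know of no earlier result that determines the error of every member of such a class.

Several ingredients of our proofs are borrowed:

- Comparison systems appear in Wainwright (2019a) and Lee and He (2020).
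- Peng (2026) analyzes single-agent Q-learning with deterministic Bellman envelopes, and controls its initialization with a reverse-time particle.
- The telescoping of variances goes back to Azar et al. (2013). We combine it with the classical proof of Fefferman's inequality (Garsia, 1973).
- Tied actions cause overestimation (van Hasselt, 2010), and they drive the lower bound of Li et al. (2024).
- Describing an algorithm by its dependency graph follows Woodworth et al. (2018). The quantity $1/c_v$ below is a relative of the effective number of neighbours of Vogels et al. (2022).

## 2 Preliminaries

### 2.1 Multi Agent MDP

There are $N$ agents, a finite state set $\mathcal S$ and a finite set $\mathcal A$ of joint actions. Put $\mathcal X=\mathcal S\times\mathcal A$. From $x\in\mathcal X$ the next state has law $P(x,\cdot)$. Agent $i$ receives $r^i(x,s')\in[-1,1]$, whose mean is $R^i(x)$. With $R^{\rm avg}=\frac1N\sum_iR^i$, the target is the solution of

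$$Q^*=R^{\rm avg}+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a).$$

We measure heterogeneity by a number $\zeta\in[0,2]$ such that $|R^i(x)-R^{\rm avg}(x)|\le\zeta$ for all $i$ and $x$.

Throughout, $H=1/(1-\gamma)\ge4$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

### 2.2 Distributed Q-learning

In the synchronous model there are $n\ge2$ samples. Sample $j$ supplies a next state $s_j'(x)\sim P(x,\cdot)$ for every pair $x$, independently over $j$ and $x$. The *backup* of a table $Q$ by agent $i$ with sample $j$ is

$$\mathcal T^i_jQ(x)=r^i(x,s_j'(x))+\gamma\max_aQ(s_j'(x),a).$$

Let $W$ be a doubly stochastic matrix and let $0<\alpha\le\min_iW_{ii}$. The synchronous form of the recursion of Lim and Lee (2024) is

$$Q^i_{k+1}=\sum_lW_{il}Q^l_k+\alpha\big(\mathcal T^i_{j(i,k)}Q^i_k-Q^i_k\big),\qquad Q_0^i=0.\tag{1}$$

Samples are *shared* if $j(i,k)=k$, and *independent* if $j(i,k)=(i,k)$. Unrolling (1) gives

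$$Q^i_k=\alpha\sum_{t<k}\sum_l\big[(W-\alpha I)^{k-1-t}\big]_{il}\,\mathcal T^l_{j(l,t)}Q^l_t.\tag{2}$$

**Definition 2.1.** A *nonnegative scheme* is a sequence of tables $Q^0=0,Q^1,\dots,Q^M$ with

$$Q^v=\sum_{u<v}\sum_{i=1}^N\sum_{j=1}^nw_v(u,i,j)\,\mathcal T^i_jQ^u,\tag{3}$$

where the weights are deterministic and nonnegative, and $\sum_{u,i,j}w_v(u,i,j)\le1$ for each $v$.

Any algorithm that only takes backups and prescribed convex combinations unrolls to (3). This covers directed and time-varying gossip, delays, agent-specific step sizes, periodic averaging, target networks and iterate averaging. It also covers reuse of samples, including value iteration on the empirical model. Every table satisfies $\|Q^v\|_\infty\le H$, and we write $V^v(s)=\max_aQ^v(s,a)$.

### 2.3 Backward walk

Let $\bar w_v(j)=\sum_{u,i}w_v(u,i,j)$ be the weight that table $v$ puts on sample $j$. Let $\hat w_v(i)=\sum_{u,j}w_v(u,i,j)$ be the weight it puts on agent $i$. Define

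$$e_v=1-\sum_j\bar w_v(j),\qquad m_v=\max_j\bar w_v(j),\qquad c_v=\sum_j\bar w_v(j)^2,\qquad b_v=\sum_i\Big|\hat w_v(i)-\frac{1-e_v}N\Big|.$$

These are the weight left on the initialization, the largest weight of one sample, the collision probability of the samples, and the imbalance among the agents. Table $0$ has $e_0=1$ and $m_0=c_0=b_0=0$.

The *backward walk* starts at $v_0=v$. From a table $u$ it moves to $u'$ with probability

$$K(u,u')=\gamma\sum_{i,j}w_u(u',i,j),$$

and it stops with the remaining probability. Let $v_0,\dots,v_{\tau-1}$ be the tables it visits, so that $\mathbb E_v\tau\le H$. Set

$$\Lambda=\sum_{h<\tau}\Big(e_{v_h}+m_{v_h}+\frac\zeta Hb_{v_h}\Big)+\Big(\sum_{h<\tau}c_{v_h}\Big)^{1/2},\qquad\mathcal E(v)=H\,\mathbb E_v\min\{1,\Lambda\}.\tag{4}$$

These quantities depend only on the weights, $\gamma$ and $\zeta$. Always $\Lambda\ge e_v+m_v\ge1/n$.

## 3 Error Analysis: synchronous observation model

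### 3.1 Upper bound

The upper bound also allows weights $w_{v,x}$ that depend on the pair $x$ being computed. In that case a controller picks a pair $x_h$ at each step of the walk, using the past and private randomness. The costs and the next move are then computed from $w_{v_h,x_h}$. Let $\mathcal E^+(v)$ be the supremum of $H\,\mathbb E\min\{1,\Lambda\}$ over controllers. For weights common to all pairs, $\mathcal E^+=\mathcal E$.

**Theorem 3.1.** For every $L\ge1$, with probability at least $1-3M|\mathcal X|\exp(-L)$,

$$\|Q^v-Q^*\|_\infty\le100\,L\,\mathcal E^+(v)\qquad\text{for all }v.$$

The proof is in Appendix B. It encloses each table in a deterministic comparison system, so concentration is applied only to fixed functions of the samples. This is why samples may be shared or reused. The comparison system is then evaluated along the backward walk.

### 3.2 Lower bound

From here to the end of Section 3, the weights are common to all pairs. Let $\mathrm{Err}(v)$ be the supremum of $\mathbb E\|Q^v-Q^*\|_\infty$ over all multi-agent MDPs with heterogeneity at most $\zeta$ and $|\mathcal X|\le D$. We assume

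$$D\ge D_0:=M+C_0Hn\log^2n,$$

where the absolute constant $C_0$ is large enough to admit the instances of Appendix C.

**Theorem 3.2.** For every nonnegative scheme, every table $v$ and every $z\in(0,1]$,

$$\mathrm{Err}(v)\ge2^{-15}Hz\,\mathbb P_v(\Lambda\ge z).$$

The proof is in Appendix C. A constant reward exposes the terms $e_v$, and conflicting local rewards expose the terms $b_v$. The terms $m_v$ and $c_v$ are both exposed by one MDP in which every action is a fair lottery. Its optimal value is zero, but the maximum in each backup selects a lottery that was lucky in the samples. Lotteries at all dyadic odds are available, so each table finds the one best suited to its weights.

### 3.3 Final error

**Theorem 3.3.** For every nonnegative scheme and every table $v$,

$$\frac{\mathcal E(v)}{C\log n}\ \le\ \mathrm{Err}(v)\ \le\ C\log(nMD)\,\mathcal E(v).$$

*Proof.* For the upper bound take $L=\log(3nMD)$ in Theorem 3.1. The failure event contributes at most $2H/n\le2\mathcal E(v)$.

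For the lower bound put $\delta=2^{15}\mathrm{Err}(v)/H$. Theorem 3.2 gives $\mathbb P(\Lambda\ge z)\le\delta/z$ for $z\le1$. Since $\Lambda\ge1/n$, we have $\delta\ge1/n$. Hence

$$\mathbb E\min\{1,\Lambda\}\le\frac1n+\int_{1/n}^1\frac\delta z\,dz\le\delta(1+\log n).\qquad\square$$

### 3.4 Consequences for networks

In this subsection we take $D=D_0$. The proofs are in Appendix D. We first evaluate the formula for recursion (1), using the stochastic matrix $G_\alpha=\alpha((1+\alpha)I-W)^{-1}$.

**Corollary 3.4.** Let $W$ be symmetric, doubly stochastic and invariant under a transitive group of permutations of the agents. Let $W_{ii}\ge1/2\ge\alpha$ and $T\ge2$. With independent samples, the worst-case error of $Q^i_T$ lies between $\Psi/C$ and $C\log(NTH)\,\Psi$, where

$$\Psi=\min\Big\{H,\ H\Big(1-\frac\alpha H\Big)^T+H^2\alpha+\sqrt{H^3\alpha\,[G_\alpha]_{11}}+\zeta H\sum_l\Big|[G_\alpha]_{1l}-\frac1N\Big|\Big\}.$$

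With shared samples the same holds with $[G_\alpha]_{11}$ under the square root replaced by $1$.

Next we optimize over schemes. An *online scheme on a graph* runs in rounds. In each round, every agent receives a new independent sample and may use it to back up any tables held at the start of the round. It then exchanges tables once with its neighbours and forms averages with prescribed nonnegative weights. Memory and messages are unlimited, but a sample is used for backups only in its own round.

Let $B(r)$ be the number of agents within distance $r$ of a given agent, and put $n(t)=\sum_{r=1}^tB(r)$. This is the number of samples that can reach an agent in $t$ rounds.

**Corollary 3.5.** Let the graph be vertex-transitive, let $\zeta=0$, and let $\epsilon$ be below a small absolute constant. Define

$$t^*=\min\{t\ge1:n(t)\ge H^3/\epsilon^2\}.$$

Every online nonnegative scheme with worst-case error at most $\epsilon$ uses at least $Ht^*/C$ rounds. Some such scheme uses $\tilde O(Ht^*)$ rounds.

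Estimating $Q^*$ to accuracy $\epsilon$ takes $\tilde\Theta(H^3/\epsilon^2)$ samples per pair (Azar et al., 2013). An unrestricted algorithm on the same graph therefore needs $\tilde\Theta(t^*)$ rounds. So on all these graphs the optimal online nonnegative scheme is slower by the same factor $\tilde\Theta(H)$.

Table 1 gives three examples.

| Network | Recursion (1), best $\alpha\le1/2$ | Best online nonnegative scheme | Best algorithm |
|---|---|---|---|
| Ring | $\frac{H^4}{N\epsilon^2}+\frac{H^3}{\epsilon^{4/3}}$ | $\frac{H^4}{N\epsilon^2}+\frac{H^{5/2}}{\epsilon}$ | $\frac{H^3}{N\epsilon^2}+\frac{H^{3/2}}{\epsilon}$ |
| Square torus | $\frac{H^4}{N\epsilon^2}+\frac{H^3}{\epsilon}$ | $\frac{H^4}{N\epsilon^2}+\frac{H^2}{\epsilon^{2/3}}$ | $\frac{H^3}{N\epsilon^2}+\frac{H}{\epsilon^{2/3}}$ |
| Complete graph | $\frac{H^4}{N\epsilon^2}+\frac{H^3}{\epsilon}$ | $\frac{H^4}{N\epsilon^2}+H$ | $\frac{H^3}{N\epsilon^2}+1$ |

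*Table 1: Rounds necessary and sufficient, up to logarithmic factors, for small $\epsilon$, independent samples and $\zeta=0$. In (1), $W$ is the lazy simple random walk.*

## 4 Error Analysis: i.i.d. observation model

We now use the i.i.d. model of Lim and Lee (2024). At step $k$ all agents observe one pair $x_k\sim d$ and one state $s_k'\sim P(x_k,\cdot)$, independently of the past. The correction in (1) is applied only at the entry $x_k$. Let $d_{\min}>0$ and $d_{\max}$ be the extreme values of $d$, and let $\sigma_2(W)$ be the second largest singular value of $W$.

**Theorem 4.1.** Let $W$ be symmetric and doubly stochastic, with $W_{ii}\ge1/2$ and $\sigma_2(W)<1$. Put $L=\log(HNT|\mathcal X|)$ and $\alpha=64HL^2/(d_{\min}T)$. If $\alpha\le1/2$, then

$$\mathbb E\max_i\|Q^i_T-Q^*\|_\infty=\tilde O\Big(\frac{H^2}{\sqrt{d_{\min}T}}+\frac{\zeta H^2d_{\max}}{d_{\min}(1-\sigma_2(W))\,T}\Big).$$

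Hence, for $\epsilon\le1$, error $\epsilon$ is reached after $\tilde O\big(\frac{H^4}{d_{\min}\epsilon^2}+\frac{\zeta H^2d_{\max}}{d_{\min}(1-\sigma_2(W))\epsilon}\big)$ samples.

An *online nonnegative scheme* in this model keeps any number of tables, all initially zero. At step $k$ it forms new tables as nonnegative combinations of the current ones, with total weight at most one. It uses one set of coefficients at the entries $x\ne x_k$. At the entry $x_k$ it uses a second set, which may include backups of current tables with $(x_k,s_k')$. Both sets may depend on $k$, but not on the data or on the name of the entry.

**Theorem 4.2.** For every $d_{\min}\in(0,1/(3H)]$ there are an MDP and a sampling distribution with this $d_{\min}$ such that every table of every online nonnegative scheme satisfies, after $T$ steps,

$$\mathbb E\|Q-Q^*\|_\infty\ge\frac1C\min\Big\{H,\frac{H^2}{\sqrt{d_{\min}T}}\Big\}.$$

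The MDP has two actions, at most $H+1$ states, and the same reward for all agents.

Both theorems are proved in Appendix E.

## 5 Discussion

| Work | Schemes and sampling | Leading term | Bound type |
|---|---|---|---|
| Lim and Lee (2024) | (1), i.i.d. | $H^6d_{\max}^2/(d_{\min}^4\epsilon^2)$ | upper |
| Woo et al. (2023) | periodic averaging, synchronous | $H^5/(N\epsilon^2)$ | upper |
| Maity et al. (2026) | phased gossip, synchronous | $H^5/(N\epsilon^2)$ | upper |
| Li et al. (2024) | one agent, specified step sizes, synchronous | $H^4/\epsilon^2$ | two-sided |
| Theorem 3.3 | each nonnegative scheme, synchronous | given by (4) | two-sided |
| Theorems 4.1, 4.2 | best online nonnegative scheme, i.i.d. | $H^4/(d_{\min}\epsilon^2)$ | two-sided |

*Table 2: Comparison with earlier analyses. Synchronous rates count rounds.*

Upper bounds for particular algorithms now reduce to computing weights. For example, take federated Q-learning with $\zeta=0$, step size $\alpha$ and averaging every $E$ rounds. It has $m_v\le\alpha$ and $c_v\le\alpha/N+E\alpha^2$. For $\epsilon\le1$, Theorem 3.3 then gives $\tilde O\big(H^4/(N\epsilon^2)+(H^3+H^{5/2}\sqrt E)/\epsilon\big)$ rounds. This improves the leading term of Woo et al. (2023) by a factor $H$.

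The formula also prices a design choice. Lim and Lee prefer (1) to the adapt-then-combine scheme of Wang et al. (2022), because (1) lets communication run concurrently with the update. But in (1) an agent's newest sample is not averaged with anyone else's, so $m_v=\alpha$ however dense the graph is. With independent samples this produces the term $H^3/\epsilon$ in Table 1, and linear speedup ends near $N=H/\epsilon$. Adapt-then-combine with exact averaging has $m_v=\alpha/N$ and attains $H^4/(N\epsilon^2)+H$.

The results have the following limits.

- The two-sided formula is proved only for synchronous sampling. In the i.i.d. model we match the leading term but not the network term. Markovian sampling is not treated.
- The lottery MDP behind Theorem 3.2 has about $n\log n$ actions. This is natural for joint action spaces, but with few actions the terms $m_v$ may overstate the error.
- The bounds concern the estimation of $Q^*$, not the quality of a greedy policy.
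- Negative weights, data-dependent weights and exploration bonuses lie outside the class.

## 6 Conclusion

Under synchronous sampling, the worst-case error of a nonnegative Q-learning scheme with weights common to all pairs is determined, up to logarithmic factors, by a backward walk through its tables. The formula gives sharp rates for distributed Q-learning on vertex-transitive networks. It also shows that online schemes on these networks cannot avoid losing one factor of the horizon. A two-sided formula for a single Markovian trajectory remains open.

## A Appendix: Technical details

We use Bernstein's inequality in the following form. Consider a sum of independent centred variables, each bounded by $b$ in absolute value, with total variance at most $s^2$. With probability at least $1-2\exp(-L)$, its absolute value is at most $s\sqrt{2L}+\frac23bL$.

**Lemma A.1.** Let $\xi_j$ be independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. If $q\sum_ja_j^2\ge\max_ja_j^2$, then $\mathbb E|\sum_ja_j\xi_j|\ge\frac12(q\sum_ja_j^2)^{1/2}$.

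*Proof.* Let $Z$ be the sum and $s^2=\mathbb EZ^2=q\sum_ja_j^2$. Then $\mathbb EZ^4\le3s^4+s^2\max_ja_j^2\le4s^4$. Hölder's inequality gives $\mathbb E|Z|\ge s^3/(\mathbb EZ^4)^{1/2}\ge s/2$. $\square$

Define $p_u=\mathbb E_u\sum_{h<\tau}e_{v_h}$, so that $p_u=e_u+\sum_{u'}K(u,u')p_{u'}\in[0,1]$. By induction on (3), if all rewards equal $1$ then

$$Q^u\equiv H(1-p_u).\tag{5}$$

Put $H'=\lfloor H/4\rfloor\ge H/8$. The next lemma uses only that the rows of $K$ sum to $\gamma(1-e_u)$.

**Lemma A.2.**

(a) For every stopping time $\theta$, $\mathbb E_v[p_{v_\theta};\theta<\tau]\le p_v$.

(b) If $p_v\le1/8$, the walk makes at least $H'$ moves with probability at least $5/8$.

(c) Suppose also that the tables carry time stamps in $[0,T]$ that do not increase along the walk. Call a move *short* if it lowers the stamp by at most $t_0=\lceil40T/H\rceil$. Then the expected number of short moves among the first $H'$ is at least $H'/2$.

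*Proof.* Part (a) is the Markov property. At a table $u$ the walk stops with probability at most $1/H+e_u$. So it stops before making $H'$ moves with probability at most $H'/H+p_v\le3/8$, which is (b). At most $H/40\le H'/5$ moves are not short. The expectation in (c) is therefore at least $\frac58\cdot\frac45H'$. $\square$

## B Appendix: Proof of Theorem 3.1

Let $g(s,a)=V^*(s)-Q^*(s,a)\ge0$. Let $\sigma(x)^2$ be the variance of $V^*$ under $P(x,\cdot)$, and put $\nu(x)=(1+\sigma(x))^2/H^2$. We suppress the dependence of the weights on $x$. Define

$$\eta_v(x)=e_v+\frac\zeta Hb_v+2Lm_v+\sqrt{Lc_v\nu(x)}.$$

### B.1 Construction of the comparison system

Define deterministic functions, recursively in $v$, by

$$F^v(x)=\eta_v(x)+\log\Big(1+\sum_uK(v,u)\sum_{s'}P(x,s')\big(\exp y^u(s')-1\big)\Big),$$

$$y^v(s)=\min\Big\{1,\ \max_a\Big[F^v(s,a)-\frac{g(s,a)}{2H}\Big]\Big\}.$$

Then $0\le y^v\le1$, because $g$ vanishes at an optimal action.

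**Lemma B.1.** With probability at least $1-3M|\mathcal X|\exp(-L)$, for all $v$ we have $|Q^v-Q^*|\le2HF^v$ and $|V^v-V^*|\le2Hy^v$.

*Proof.* Fix $v\ge1$ and $x$. By (3),

$$Q^v(x)-Q^*(x)=Y+\gamma\sum_{u,i,j}w_v(u,i,j)(V^u-V^*)(s_j'(x)),\tag{6}$$

where $Y=\sum_{u,i,j}w_v(u,i,j)\mathcal T^i_jQ^*(x)-Q^*(x)$.

The mean of $Y$ is $-e_vQ^*(x)+\sum_i\hat w_v(i)(R^i-R^{\rm avg})(x)$. Since $\sum_i(R^i-R^{\rm avg})=0$, its absolute value is at most $He_v+\zeta b_v$. The part of $Y$ that involves sample $j$ is bounded by $H\bar w_v(j)$ and has standard deviation at most $\bar w_v(j)(1+\sigma(x))$. By Bernstein's inequality, with probability at least $1-2\exp(-L)$,

$$\frac{|Y|}{2H}+Lm_v\le\eta_v(x).\tag{7}$$

Next put $X_j=\gamma\sum_{u,i}w_v(u,i,j)\,y^u(s_j'(x))$. These variables are independent. For $\bar w_v(j)>0$, convexity gives $\mathbb E\exp(X_j/\bar w_v(j))\le1+z_j$, where

$$z_j=\frac\gamma{\bar w_v(j)}\sum_{u,i}w_v(u,i,j)\sum_{s'}P(x,s')\big(\exp y^u(s')-1\big).$$

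Since $\bar w_v(j)\le m_v$, Jensen's inequality gives $\mathbb E\exp(X_j/m_v)\le(1+z_j)^{\bar w_v(j)/m_v}$. By concavity and $\sum_j\bar w_v(j)\le1$,

$$\sum_j\bar w_v(j)\log(1+z_j)\le\log\Big(1+\sum_j\bar w_v(j)z_j\Big)=F^v(x)-\eta_v(x).$$

Markov's inequality now shows that, with probability at least $1-\exp(-L)$,

$$\sum_jX_j\le F^v(x)-\eta_v(x)+Lm_v.\tag{8}$$

If $m_v=0$, this is trivial.

Assume (7) and (8) for all $v$ and $x$, and argue by induction on $v$. The case $v=0$ holds because $F^0=y^0=1$. In the inductive step, (6)–(8) give $|Q^v-Q^*|\le2HF^v$. The bound on $V^v$ follows from $|V^v-V^*|\le2H$ and

$$|V^v-V^*|(s)\le\max_a\big(|Q^v-Q^*|(s,a)-g(s,a)\big).\qquad\square$$

### B.2 Evaluation of the comparison system

Fix $(v_0,x_0)=(v,x)$ and run the walk with the following controller. After each move it draws $s_{h+1}\sim P(x_h,\cdot)$. It then lets $x_{h+1}=(s_{h+1},a_{h+1})$, where $a_{h+1}$ attains the maximum in $y^{v_{h+1}}(s_{h+1})$. Write $\mathbb E_h$ for expectation given the history up to step $h$. Abbreviate $\eta_h=\eta_{v_h}(x_h)$, $\nu_h=\nu(x_h)$ and $c_h=c_{v_h}$.

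For $1\le h<\tau$ put

$$f_h=\exp y^{v_h}(s_h)-1,\qquad g_h=\frac{g(x_h)}{2H},\qquad q_h=V^*(s_h).$$

For $h=0$ put $f_0=\exp(\min\{1,F^v(x)\})-1$, $g_0=0$ and $q_0=Q^*(x)$. Let $\phi_h=1-q_h^2/H^2\in[0,1]$ for $h<\tau$, and let $f_h=\phi_h=0$ for $h\ge\tau$.

*Drift of $f$.* For $h<\tau$ the definitions give

$$\log(1+f_h)-\log(1+\mathbb E_hf_{h+1})\le\eta_h-g_h.$$

Both arguments of the logarithm lie in $[1,3]$. By the mean value theorem,

$$f_h-\mathbb E_hf_{h+1}\le3\eta_h-g_h.\tag{9}$$

*Total variance.* The Bellman equation gives $\gamma PV^*(x_h)=q_h-2Hg_h-R^{\rm avg}(x_h)$. Therefore

$$\gamma(PV^*(x_h))^2\ge(\gamma PV^*(x_h))^2\ge q_h^2-4H^2g_h-2H.$$

The walk survives a step with probability at most $\gamma$, so $\mathbb E_h\phi_{h+1}\le\gamma\big(1-P[(V^*)^2](x_h)/H^2\big)$. Combining these two facts,

$$\gamma\sigma(x_h)^2/H^2\le\phi_h-\mathbb E_h\phi_{h+1}+4g_h+1/H.$$

Since $\nu\le2/H^2+3\gamma\sigma^2/H^2$, we obtain

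$$\nu_h-12g_h\le3(\phi_h-\mathbb E_h\phi_{h+1})+4/H.$$

The expected remaining lifetime is at most $H$. Hence, for every stopping time $\rho\le\tau$, on the event $\{h<\rho\}$,

$$\mathbb E_h\sum_{k=h}^{\rho-1}(\nu_k-12g_k)\le7.\tag{10}$$

*Summation.* Let $\Lambda_h$ be the cost (4) of steps $0,\dots,h$, and let $S_h=(\sum_{k\le h}c_k)^{1/2}$. Set $\Lambda_{-1}=S_{-1}=0$ and $\lambda=1/(18\sqrt L)$. Let $\rho$ be the first $h<\tau$ with $\Lambda_h>\lambda$, or $\rho=\tau$ if there is none.

When $S_h>0$,

$$\sqrt{c_h\nu_h}\le\frac{c_h}{2S_h}+\frac{S_h\nu_h}2\le(S_h-S_{h-1})+\frac{S_h\nu_h}2,$$

and the outer inequality is trivial when $S_h=0$. Exchanging the order of summation and using (10),

$$\mathbb E\sum_{h<\rho}S_h(\nu_h-12g_h)=\mathbb E\sum_{h<\rho}(S_h-S_{h-1})\sum_{k=h}^{\rho-1}(\nu_k-12g_k)\le7\,\mathbb ES_{\rho-1}.$$

As $S_h\le\lambda$ for $h<\rho$, it follows that

$$3\sqrt L\ \mathbb E\sum_{h<\rho}\sqrt{c_h\nu_h}\le14\sqrt L\ \mathbb ES_{\rho-1}+\mathbb E\sum_{h<\rho}g_h.$$

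Sum (9) over $h<\rho$. The terms $g_h$ cancel, and $f_\rho\le2\cdot\mathbf 1\{\Lambda>\lambda\}$. Since $\Lambda_{\rho-1}\le\min\{1,\Lambda\}$, we get

$$f_0\le14L\,\mathbb E\Lambda_{\rho-1}+2\,\mathbb P(\Lambda>\lambda)\le50L\,\mathbb E\min\{1,\Lambda\}.$$

On the event of Lemma B.1, $|Q^v-Q^*|(x)\le2H\min\{1,F^v(x)\}\le2Hf_0$. This proves the theorem. $\square$

## C Appendix: Proof of Theorem 3.2

Put $\delta=\mathrm{Err}(v)/H$. In the instances below the whole choice of action may be given to one agent.

### C.1 Initialization and heterogeneity

A single state with reward $1$ has $Q^*=H$. So (5) gives

$$p_v\le\delta.\tag{11}$$

Next take a single state whose actions are sign vectors $a\in\{\pm1\}^N$, with

$$r^i(a)=\frac\zeta4\Big(a_i-\frac1N\sum_la_l\Big).$$

For each table $u\ge1$, include the sign vector of $(\hat w_u(i)-(1-e_u)/N)_i$. This uses at most $M$ actions. Here $Q^*=0$, while (3) gives $V^u=\frac\zeta4b_u+\sum_{u'}K(u,u')V^{u'}$. Hence

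$$\frac\zeta H\,\mathbb E_v\sum_{h<\tau}b_{v_h}\le4\delta.\tag{12}$$

Call a table $u$ *good* if $p_u\le1/2$, and *bad* otherwise. If $v$ is bad, then $\delta>1/2$ and the theorem holds. We assume from now on that $v$ is good.

### C.2 The lottery MDP

Let $J=\lceil H\log n\rceil$. The states are $0,\dots,J$, $\oplus$ and $\ominus$. The states $J,\oplus,\ominus$ are absorbing. All agents receive $+1$ at $\oplus$, $-1$ at $\ominus$, and $0$ elsewhere.

Let $q_0$ be the largest power of two not exceeding $1/(256n)$. The actions are the pairs $(q,k)$ with $q\in\{1,\frac12,\dots,q_0\}$ and $1\le k\le1024n$. From a state $h<J$, action $(q,k)$ leads to $\oplus$ and $\ominus$ with probability $q/2$ each, and otherwise to $h+1$.

This MDP has $O(Hn\log^2n)$ pairs, and $Q^*(h,\cdot)=0$. By (5), $V^u(\oplus)=-V^u(\ominus)=H(1-p_u)$.

Define

$$\tilde w_u(j)=\sum_{u',i}w_u(u',i,j)(1-p_{u'}),\qquad\tilde m_u=\max_j\tilde w_u(j),\qquad\tilde c_u=\sum_j\tilde w_u(j)^2.$$

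We have $H(1-p_u)=1-e_u+\gamma H\sum_j\tilde w_u(j)$. So for good $u$, $\sum_j\tilde w_u(j)\ge1/4$, and therefore $\tilde m_u\ge1/(4n)$ and $\tilde c_u\ge1/(16n)$.

Fix $\kappa\in(0,1/4]$ and put

$$\beta_u=2^{-10}\min\{1,\ \tilde m_u/\kappa+\tilde c_u/\kappa^2\}.$$

Let $f_h(u)=0$ if $h=J$ or $u$ is bad. Otherwise let

$$f_h(u)=\min\Big\{1,\ \beta_u+\sum_{u'}K(u,u')f_{h+1}(u')\Big\}.$$

**Lemma C.1.** For all $u$ and $0\le h\le J$, $\mathbb EV^u(h)\ge H\kappa f_h(u)$.

*Proof.* We use downward induction on $h$, starting from $V^u(J)=0$. Let $\xi^a_j$ equal $1$, $-1$ or $0$ according as $s'_j(h,a)$ is $\oplus$, $\ominus$ or $h+1$. Then

$$Q^u(h,a)=\gamma\sum_{u',i,j}w_u(u',i,j)\Big[\xi^a_jH(1-p_{u'})+(1-|\xi^a_j|)V^{u'}(h+1)\Big].$$

The values $V^{u'}(h+1)$ depend only on samples drawn at later states, so they are independent of $\xi$. Taking any fixed action shows that $\mathbb EV^u(h)\ge0$. This settles the case of bad $u$.

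Let $u$ be good, and drop it from the notation. Put $y_j=\kappa\sum_{u',i}w(u',i,j)f_{h+1}(u')$. Then $\sum_jy_j\le\kappa$. Also $y_j\le\tilde w(j)/2$, because $f_{h+1}$ vanishes on bad tables and $\kappa\le1/4$.

For any action $A$ chosen as a function of $\xi$, the induction hypothesis gives

$$\mathbb EV^u(h)\ge H\kappa\sum_{u'}K(u,u')f_{h+1}(u')+\gamma H\,\Gamma,\qquad\Gamma=\mathbb E\sum_j\big(\tilde w(j)\xi^A_j-y_j|\xi^A_j|\big).$$

It suffices to find a rule with $\gamma\Gamma\ge\kappa\beta_u$. We use two rules.

*First rule.* Let $j^*$ maximize $\tilde w$. Choose the first action $(q_0,k)$ with $\xi_{j^*}=1$, or $(q_0,1)$ if there is none. Such an action exists with probability at least $1/2$, since $q_0>1/(512n)$. The chosen action has $\xi_{j^*}=-1$ with probability at most $q_0/2$. The choice is independent of all other samples $j$. As $q_0\le\tilde m/64$,

$$\Gamma\ge\frac12\cdot\frac{\tilde m}2-\frac{q_0}2\cdot\frac{3\tilde m}2-q_0\kappa\ge\frac{\tilde m}8.$$

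*Second rule.* Let $q^*=\min\{1,\tilde c/(256\kappa^2)\}$, which is at least $1/(256n)$. Take the available $q\in(q^*/2,q^*]$. Then $\sqrt{q\tilde c}\ge16q\kappa$.

If $\tilde m^2>q\tilde c$, the first rule already gives $\Gamma\ge2q\kappa\ge q^*\kappa$. Otherwise put $Z=\sum_j\tilde w(j)\xi_j^{(q,1)}$. Choose $(q,1)$ if $Z>0$, and $(q,2)$ if not. By Lemma A.1,

$$\Gamma\ge\tfrac12\mathbb E|Z|-2q\kappa\ge\tfrac14\sqrt{q\tilde c}-2q\kappa\ge q^*\kappa.$$

The better of the two rules has $\gamma\Gamma\ge\frac34\kappa\max\{q^*,\tilde m/(8\kappa)\}\ge\kappa\beta_u$. $\square$

### C.3 Combining the instances

Let $\theta$ be the minimum of $\tau$, $J$ and the first time the walk is at a bad table. Put

$$\tilde\Lambda=\sum_{h<\theta}\tilde m_{v_h}+\Big(\sum_{h<\theta}\tilde c_{v_h}\Big)^{1/2}.$$

By concavity of $\min\{1,\cdot\}$, we have $f_0(v)\ge\mathbb E_v\min\{1,\sum_{h<\theta}\beta_{v_h}\}$. If $\tilde\Lambda\ge2\kappa$, the sum is at least $2^{-10}$. Since $\mathrm{Err}(v)\ge\mathbb EV^v(0)$, Lemma C.1 gives

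$$\mathbb P(\tilde\Lambda\ge2\kappa)\le2^{10}\delta/\kappa\qquad(0<\kappa\le1/4).\tag{13}$$

Always $\tilde\Lambda\ge1/(4n)$, so (13) with $\kappa=1/(8n)$ gives $1/n\le2^{13}\delta$.

By Lemma A.2(a) and (11), the walk meets a bad table with probability at most $2\delta$. It makes $J$ moves with probability at most $\gamma^J\le1/n$. Therefore

$$\mathbb P(\theta<\tau)\le(2^{13}+2)\delta.$$

Let $\omega_u$ be the total weight that $u$ puts on backups of bad tables. From $u$ the walk moves to a bad table with probability $\gamma\omega_u$. Hence $\mathbb E\sum_{h<\theta}\omega_{v_h}\le2\delta/\gamma\le3\delta$.

The vector $\bar w_u$ is at most $2\tilde w_u$ plus a nonnegative vector of total mass $\omega_u$. So, on $\{\theta=\tau\}$,

$$\Lambda\le2\tilde\Lambda+\sum_{h<\theta}\Big(2\omega_{v_h}+e_{v_h}+\frac\zeta Hb_{v_h}\Big).$$

By (11) and (12), the last sum has mean at most $11\delta$. Markov's inequality and (13) with $\kappa=z/8$ now give

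$$\mathbb P(\Lambda\ge z)\le(2^{13}+2)\delta+\frac{2^{13}\delta}z+\frac{22\delta}z\le\frac{2^{15}\delta}z.\qquad\square$$

## D Appendix: Proofs for Section 3.4

### D.1 Proof of Corollary 3.4

By (2), the table $Q^i_k$ has $e=(1-\alpha)^k$. By (5), it has $p=(1-\alpha/H)^k$. As $k\to\infty$, its other three quantities converge to limits that do not depend on $i$:

$$m_\infty=\alpha,\qquad b_\infty=\sum_l\Big|[G_\alpha]_{1l}-\frac1N\Big|,\qquad c_\infty=\frac{\alpha^2}N\sum_{l=1}^N\frac1{1-(\lambda_l-\alpha)^2}.$$

Here $\lambda_l\in[0,1]$ are the eigenvalues of $W$. Since $1+\lambda_l-\alpha\in[\frac12,2]$, the limit $c_\infty$ is within a factor $2$ of $\alpha[G_\alpha]_{11}$. With shared samples, $c_\infty=\alpha/(2-\alpha)$ instead.

The weights missing at time $k$ have total mass $e$. Hence $|m-m_\infty|\le e$, $|\sqrt c-\sqrt{c_\infty}|\le e$ and $|b-b_\infty|\le2e$. It follows that $\Lambda$ is within a factor $4$ of

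$$\sum_{h<\tau}e_{v_h}+\tau\Big(\alpha+\frac\zeta Hb_\infty\Big)+\sqrt{\tau c_\infty}.$$

The upper bound follows from Theorem 3.3, Jensen's inequality and $\mathbb E\tau\le H$.

For the lower bound, (11) shows that the error is at least $Hp_v$. This suffices if $p_v>1/8$. Otherwise $\tau\ge H'$ with probability at least $5/8$ by Lemma A.2(b), and Theorem 3.2 supplies the other three terms. $\square$

### D.2 Proof of Corollary 3.5

Since $B$ is nondecreasing, $n(kt)\ge k\,n(t)$ for every positive integer $k$.

*Lower bound.* Consider a scheme with $T$ rounds. Stamp each table held at the start of round $k$ with $k$, treating a retained table as a new copy. For small $\epsilon$, (11) gives $p_v\le1/8$. Every move lowers the stamp, so Lemma A.2(b) gives $T\ge H'$.

Let $\pi_u$ be the weight that $u$ puts on backups of tables whose stamp is at most $t_0$ below its own. These backups use samples that reached the owner of $u$ within $t_0$ rounds. There are at most $n(t_0)$ such samples, so $c_u\ge\pi_u^2/n(t_0)$.

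By Lemma A.2(c), the sum $\sum_{h<\min\{H',\tau\}}\pi_{v_h}$ has mean at least $H'/2$. It never exceeds $H'$, so it is at least $H'/4$ with probability at least $1/3$. On that event, the Cauchy–Schwarz inequality gives $\Lambda^2\ge H'/(16\,n(t_0))$. By Theorem 3.2,

$$\epsilon\ge\frac HC\min\Big\{1,\sqrt{H/n(t_0)}\Big\}.$$

For small $\epsilon$ this gives $n(t_0)\ge H^3/(C\epsilon^2)$. Hence $t^*\le Ct_0\le CT/H$.

*Upper bound.* We use a network version of phased Q-learning (Kearns and Singh, 1999). Run $J=\lceil H\log n(t)\rceil$ phases of $t\ge2$ rounds each. During a phase, each agent backs up its table from the start of the phase with each new sample, and all agents forward these backups. At the end of the phase, each agent averages uniformly the $n(t)$ backups that have reached it.

Every table after the initial one has $e=0$ and $m=c=1/n(t)$. The walk reaches the initial table with probability $\gamma^J\le1/n(t)$. So $\mathcal E\le CH\sqrt{H/n(t)}$. By Theorem 3.3, some $t=\tilde O(t^*)$ gives error at most $\epsilon$. $\square$

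### D.3 The entries of Table 1

By Corollary 3.4, recursion (1) reaches error $\epsilon$ exactly when, up to logarithmic factors,

$$T\ge H/\alpha,\qquad\alpha\le\epsilon/H^2,\qquad\alpha[G_\alpha]_{11}\le\epsilon^2/H^3.$$

We have $[G_\alpha]_{11}=\frac1N\sum_l\alpha/(1-\lambda_l+\alpha)$. On the ring this is of order $1/N+\sqrt\alpha$. On the square torus and the complete graph it lies between $1/N$ and $1/N+C\alpha\log N$. This gives the first column.

For the other columns, $n(t)$ is of order $\min\{t^2,Nt\}$ on the ring, $\min\{t^3,Nt\}$ on the torus, and $Nt$ on the complete graph.

## E Appendix: i.i.d. observation model

### E.1 Proof of Theorem 4.1

Condition on $x_0,\dots,x_{T-1}$. The algorithm is then a nonnegative scheme with pair-dependent weights. At the pair $x$, the table $Q^i_k$ gives the backup $\mathcal T^l_tQ^l_t$ the weight

$$\alpha\mathbf 1\{x_t=x\}\,[\Pi_{t,k}]_{il},\qquad\Pi_{t,k}=\prod_{t<t'<k}\big(W-\alpha\mathbf 1\{x_{t'}=x\}I\big).$$

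In particular $c\le m\le\alpha$.

Let $\ell=\lceil16L/(\alpha d_{\min})\rceil$ and $r=\lceil2L/(1-\sigma_2(W))\rceil$. By Chernoff bounds, both of the following hold with probability $1-O(1/(HT))$:

- Every window of $\ell$ steps contains at least $2L/\alpha$ visits to each pair.
- Every window of at most $r$ steps contains at most $C(d_{\max}r+L)$ visits to each pair.

We work on this event.

*Imbalance.* Let $\Theta=I-\frac1N\mathbf 1\mathbf 1^\top$. On the vectors orthogonal to $\mathbf 1$, each factor of $\Pi_{t,k}$ has norm at most $\max\{\sigma_2(W),1/2\}$. So the rows of $\Pi_{t,k}\Theta$ have $\ell_1$ norm at most $1/T$ when $k-1-t\ge r$. They always have $\ell_1$ norm at most $2$. Summing over the visits to $x$,

$$b\le C\alpha L\Big(1+\frac{d_{\max}}{1-\sigma_2(W)}\Big).$$

*Initialization.* For $k\ge\ell$, the quantity $e$ plus the weight on samples more than $\ell$ steps old is at most $\exp(-2L)$. Our choice of $\alpha$ ensures $T\ge(\lceil HL\rceil+1)\ell$.

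Under any controller, except with probability $\exp(-L)+H\exp(-2L)$, the walk stops within $\lceil HL\rceil$ steps and each move goes back at most $\ell$ steps. In that case all visited tables have $k\ge\ell$, so $\sum_he_{v_h}\le\tau\exp(-2L)$.

Altogether,

$$\mathcal E^+\le\frac3T+H^2\alpha+H^{3/2}\sqrt\alpha+C\zeta H\alpha L\Big(1+\frac{d_{\max}}{1-\sigma_2(W)}\Big).$$

Apply Theorem 3.1 with $3L$ in place of $L$. The failure events contribute $O(1/T)$ to the expected error. If $H\alpha\le1$, then $H^2\alpha\le H^{3/2}\sqrt\alpha$. If $H\alpha>1$, the trivial bound $2H$ is at most $2H^{3/2}\sqrt\alpha$. Substituting the value of $\alpha$ completes the proof. $\square$

### E.2 Proof of Theorem 4.2

Use the lottery MDP with $H'$ in place of $J$, and with just two actions, both with $q=1/H$. Give each pair probability $d_{\min}$. Put the remaining probability equally on the two pairs of one extra isolated state. This is possible because $(2H+2)d_{\min}\le1$.

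Stamp the tables by time and unroll the scheme. For a table $v$ with stamp $k$, let $w_{v,x}(u)$ be the weight at $x$ on backups of a table $u$ with stamp $t<k$. It vanishes unless $x_t=x$. It is a function of the indicators $\mathbf 1\{x_{t'}=x\}$ for $t\le t'<k$.

This weight is therefore independent of all data before time $t$, and its mean is the same for all pairs of the lottery. Define $K(v,u)=\gamma\,\mathbb Ew_{v,x}(u)$ and $e_v=1-\sum_u\mathbb Ew_{v,x}(u)$. Define the walk and $p_v$ from these.

*The absorbing states.* Let $\ell^+_v=\sum_uw_{v,(\oplus,1)}(u)(1+\gamma\ell^+_u)$, and define $\ell^-_v$ in the same way at $(\ominus,1)$. These variables lie in $[0,H]$ and depend only on the visits before the stamp of $v$. By the independence just noted, both have mean $H(1-p_v)$. By monotonicity,

$$Q^v(\oplus,1)\ge\ell^+_v,\qquad Q^v(\ominus,1)\ge-\ell^-_v.$$

Since $Q^*(\ominus,1)=-H$, the expected error is at least $Hp_v$. We may thus assume that the output table has $p_v\le1/8$.

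*One lottery.* Fix $h<H'$ and any table $v$. Let $\xi^a_t\in\{1,-1,0\}$ be the outcome of a visit to $(h,a)$ at time $t$. Writing $t(u)$ for the stamp of $u$,

$$Q^v(h,a)\ge\gamma\sum_uw_{v,(h,a)}(u)\Big[\xi^a_{t(u)}\frac{\ell^+_u+\ell^-_u}2+|\xi^a_{t(u)}|\frac{\ell^+_u-\ell^-_u}2+(1-|\xi^a_{t(u)}|)V^u(h+1)\Big].$$

Let

$$Z_{v,h}=\sum_uw_{v,(h,1)}(u)\,\xi^1_{t(u)}\frac{\ell^+_u+\ell^-_u}2.$$

Choose action $1$ if $Z_{v,h}>0$ and action $2$ if $Z_{v,h}<0$, and toss a fair coin if $Z_{v,h}=0$. Flipping all the signs $\xi^1$ shows that this choice is independent of the visits, of $|\xi^1|$, of $\xi^2$ and of the later states. The middle term in the bracket then contributes zero in expectation, and

$$\mathbb EV^v(h)\ge\frac\gamma2\,\mathbb E|Z_{v,h}|+(1-q)\sum_uK(v,u)\,\mathbb EV^u(h+1).\tag{14}$$

Let $n'=\lceil\max\{H,8d_{\min}t_0\}\rceil$. With probability at least $7/8$, the pair $(h,1)$ is visited at most $n'$ times in the $t_0$ steps before the stamp of $v$.

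Given the visits, $Z_{v,h}=\sum_ty_t\xi^1_t$ with $y_t\ge0$ and $\sum_ty_t\le H$. On the event above, discard the terms outside this window, which can only decrease $\mathbb E|Z_{v,h}|$. Pad the rest to $n'$ terms with zero coefficients, and average the coefficients over cyclic shifts. By convexity and Lemma A.1, the conditional mean of $|Z_{v,h}|$ is at least $\frac12\sqrt{q/n'}$ times the sum of $y_t$ over the window. Taking expectations,

$$\gamma\,\mathbb E|Z_{v,h}|\ge\frac H2\sqrt{\frac q{n'}}\,\Big[\sum_{u:\ v\to u\text{ short}}K(v,u)(1-p_u)-\frac18\Big].\tag{15}$$

*All lotteries.* Iterate (14) from the output table, using $V^u(H')=0$ and $(1-q)^{H'}\ge3/4$. Then insert (15).

By Lemma A.2(c), the short moves contribute at least $H'/2$. By Lemma A.2(a), the factors $p_u$ remove at most $H'/8$. The constants $1/8$ remove at most another $H'/8$. Hence

$$\mathbb EV^v(0)\ge\frac{3H}{16}\sqrt{\frac q{n'}}\cdot\frac{H'}4\ge\frac{H^{3/2}}{C\sqrt{n'}}.$$

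Finally, $V^*(0)=0$ and $n'\le C(H+d_{\min}T/H)$. $\square$
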